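\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\w}{\bm{w}}
\newcommand{\ws}{\bm{w}^*}
\newcommand{\x}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\g}{\bm{g}}
\newcommand{\G}{\bm{G}}
\newcommand{\Gt}{\widetilde{\bm{G}}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Fitting ReLUs via SGD from Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares fitting of a single Rectified Linear Unit (ReLU) to $n$ Gaussian inputs in $\R^d$ labeled by a planted weight vector. Kalan, Soltanolkotabi and Avestimehr proved that mini-batch stochastic gradient descent (SGD) converges geometrically if $n/d$ exceeds an unspecified constant and the initial point is close to the planted vector. We remove the condition on the initial point and make the constant explicit. Given $n\ge 4.01d$ samples, with high probability over the data, SGD with any mini-batch size $m=O(d)$ converges almost surely to the planted vector from \emph{every} initial point. It reaches relative error $\epsilon$ after $O(d\log(1/\epsilon))$ gradient evaluations. Gradient descent on the population loss does not converge from every point, and the proof shows how the randomness of the samples and mini-batches removes the obstruction. For Quantized SGD (QSGD) we prove that, once $n/d$ exceeds $2\pi^2/(\pi^2-4)\approx3.363$, the only possible limits are the planted vector and the origin.
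\end{abstract}

\section{Introduction}

Nonlinear models are usually trained by running SGD for many passes over one data set, from a starting point that carries no information about the solution. Guarantees for nonconvex losses tend to give up part of this description. They assume a warm start, or a fresh sample at each step, or enough data to replace the empirical loss by its mean.

This paper analyzes the unmodified procedure for one ReLU. Let $\sigma(z)=\max(0,z)$. Given features $\x_i\in\R^d$ and labels $y_i=\sigma(\ip{\ws}{\x_i})$, the problem is
\begin{align}\label{loss}
\min_{\w\in\R^d}\ \mathcal L(\w):=\frac1n\sum_{i=1}^n\ell_i(\w),\qquad \ell_i(\w):=\frac12\big(\sigma(\ip{\w}{\x_i})-y_i\big)^2 .
\end{align}
For Gaussian features, Kalan, Soltanolkotabi and Avestimehr \cite{KSA} showed that mini-batch SGD converges geometrically when $n>c_0d$ and $\|\w_0-\ws\|\le\sqrt{\delta_1}\frac{7}{200}\|\ws\|$. Their constant $c_0$ is unspecified, and their failure probability contains the term $\delta_1$ however long the algorithm runs. Is the warm start needed? Can the failure probability be driven to zero without restarts? How large must $c_0$ be?

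Comparison with the population loss cannot settle the first question. Population gradient descent with learning rate $\eta\le1$, started at $-\ws$, has iterates $-(1-\eta/2)^t\ws$, which converge to the origin. A result for all initial points must use the ways in which SGD differs from this idealization. Our contributions are the following.
\begin{itemize}
\item For $n\ge\alpha d$ with any fixed $\alpha>4$, SGD converges geometrically from every initial point, even one chosen after seeing the data. The rate is uniform in the initial point, and for small mini-batches it is optimal up to a constant in the exponent.
\item For $n\ge\alpha d$ with $\alpha>2\pi^2/(\pi^2-4)$, both SGD and QSGD converge almost surely to $\ws$ or to $\bm0$. The radius $7/200$ in the local guarantees of \cite{KSA} can be replaced by any number below $1$.
\end{itemize}

\section{Algorithms: SGD and QSGD}

\subsection{SGD for fitting ReLUs}
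Put $\sigma'(z)=(1+\operatorname{sgn}z)/2$, so that $\sigma'(0)=1/2$. The generalized gradient of $\ell_i$ is
\[
\nabla\ell_i(\w)=r_i(\w)\x_i,\qquad r_i(\w):=\sigma(\ip{\w}{\x_i})-\sigma'(\ip{\w}{\x_i})\,y_i .
\]
This is the gradient used in \cite{KSA}, up to a constant factor that we absorb into the learning rate. At step $t$, SGD draws independent uniform indices $i_t^{(1)},\dots,i_t^{(m)}\in\{1,\dots,n\}$ and sets
\begin{align}\label{sgd}
\w_{t+1}=\w_t-\frac{\eta}{m}\sum_{j=1}^m\nabla\ell_{i_t^{(j)}}(\w_t).
\end{align}

\subsection{Quantized SGD}\label{sec:qsgd}
The quantizer $Q_s$ of \cite{QSGD} rounds each coordinate of $\bv$ at random to a neighboring multiple of $\|\bv\|/s$, without bias. By \cite[Lemma 3.1]{QSGD},
\begin{align}\label{quant}
\E Q_s(\bv)=\bv,\qquad \E\|Q_s(\bv)\|^2\le(1+\omega)\|\bv\|^2,\qquad \omega:=\min(d/s^2,\sqrt d/s).
\end{align}
The data are split in advance into $K$ equal parts, one for each worker. Worker $k$ averages the gradients at $\w_t$ of $m/K$ independent uniform samples from its own part, obtaining $\g_{t,k}$. The workers sample and quantize independently, and the update is
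\begin{align}\label{qsgd}
\w_{t+1}=\w_t-\frac{\eta}{K}\sum_{k=1}^KQ_s(\g_{t,k}).
\end{align}

\section{Main results}

Throughout, $\ws\neq\bm0$ is fixed, the $\x_i$ are i.i.d.\ $\mathcal N(\bm0,\bm I_d)$, and $y_i=\sigma(\ip{\ws}{\x_i})$.

\subsection{SGD for fitting ReLUs}

\begin{theorem}\label{thm:sgd}
Fix $\alpha>4$ and $B\ge1$. There are positive constants $A,\kappa_1,c,C$, depending only on $\alpha$ and $B$, with the following property. Assume
\begin{itemize}
\item[(I)] the number of samples satisfies $n\ge\alpha d$;
\item[(II)] the mini-batch size satisfies $\min(m,n)\le Bd$.
\end{itemize}
Let $\eta=\kappa\min(1,m/d)$, where $\kappa=\kappa_1$ if $n\le Ad$ and $\kappa=1/12$ otherwise. With probability at least $1-Cne^{-cd}$ over the data, the iterates \eqref{sgd} satisfy
\begin{align}\label{main}
\E\|\w_t-\ws\|^2\le 2\Big(1-c\min\Big(1,\frac md\Big)\Big)^t\|\w_0-\ws\|^2\qquad\text{for all }\w_0\in\R^d,\ t\ge0,
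\end{align}
where the expectation is over the mini-batches. On the same event, $\w_t\to\ws$ almost surely for every $\w_0$. Moreover, for $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ over the mini-batches,
\[
\|\w_t-\ws\|^2\le\epsilon\|\w_0-\ws\|^2\qquad\text{for all }t\ge C\max\Big(1,\frac dm\Big)\log\frac{2}{\epsilon\delta}.
\]
\end{theorem}

\begin{remark}
With $\alpha=4.01$ and $B=1$, all constants are absolute for all $n\ge4.01d$ and $1\le m\le d$. Neither the full-gradient initialization nor the ensemble method of \cite{KSA} is needed. The expectation in \eqref{main} is not conditioned on any event concerning the trajectory.
\end{remark}

\begin{remark}
The threshold $4$ is within a factor of two of what any method needs. If $n/d$ is a constant below $2$, then with high probability fewer than $d$ labels are positive. A small perturbation of $\ws$ orthogonal to the corresponding inputs then changes no label.
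\end{remark}

The dependence of the rate on $m/d$ cannot be improved by tuning the learning rate.

\begin{proposition}\label{prop:lower}
Let $n\ge3d$ and $m\le d/6$. With probability at least $1-Cne^{-cd}$ over the data, SGD with any initial point and any sequence of learning rates satisfies $\E\|\w_t-\ws\|^2\ge(1-6m/d)^t\|\w_0-\ws\|^2$.
\end{proposition}

\begin{remark}
Condition (II) matters only when both $m/d$ and $n/d$ are large, which is when SGD approaches population gradient descent. We do not compute $c$ or its dependence on $B$, whereas the local rate in \cite{KSA} has explicit constants. We also do not claim that the threshold $4$ is sharp.
\end{remark}

\subsection{Quantized SGD}

The next result needs fewer samples and has no analogue of (II). It also applies to SGD, with $K=1$ and $\omega=0$.

\begin{theorem}\label{thm:qsgd}
Fix $\alpha>\alpha_*:=2\pi^2/(\pi^2-4)$ and let $n\ge\alpha d$. Run \eqref{qsgd} with
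\[
0<\eta\le\frac1{L_Q},\qquad L_Q:=3+\frac{2(1+\omega)d}{m}+\omega\Big(\frac2K+\frac{8d}n\Big).
\]
There are $c,C>0$, depending only on $\alpha$, such that the following hold with probability at least $1-Cne^{-cd}$ over the data.
\begin{itemize}
\item[(i)] For every $\w_0$, the iterates converge almost surely, and the limit is $\ws$ or $\bm0$.
\item[(ii)] Let $\nu,\delta,\epsilon\in(0,1)$ and $\|\w_0-\ws\|\le\sqrt{\delta}\,\nu\|\ws\|$. Then $\|\w_t-\ws\|^2\le\epsilon\|\w_0-\ws\|^2$ with probability at least $1-\delta-\epsilon^{-1}\big(1-c(1-\nu)^2\eta\big)^t$.
\end{itemize}
\end{theorem}

\begin{remark}
The initial condition in \cite{KSA} is that of (ii) with $\nu=7/200$. As there, $s=\lceil\sqrt d\,\rceil$ levels give the unquantized rate up to a constant. Whether QSGD avoids the origin from every initial point is left open.
\end{remark}

\section{Related work}

The closest results are \cite{KSA} and the earlier work of Soltanolkotabi \cite{Sol}, who analyzed full gradient descent on \eqref{loss} started at the origin. Kim and Lee \cite{KL} prove local linear convergence of mini-batch SGD for the more general max-affine model. Yehudai and Shamir \cite{YS} study the population loss and SGD with fresh samples. They prove convergence in the ball $\|\w_0-\ws\|<\|\ws\|$ for a broad class of distributions, and with high probability from a random start for spherically symmetric ones. They also identify the ray through $-\ws$ as the obstruction. Theorem \ref{thm:qsgd}(ii) obtains their ball for a fixed data set of size $3.37d$. Frei, Cao and Gu \cite{FCG} bound the population risk of gradient descent with noisy labels. Methods based on a convex surrogate \cite{KKSK,WZDD} converge globally, but they do not follow the gradient of \eqref{loss}.

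Global guarantees are available for several neighboring models. Tan and Vershynin \cite{TV2} allow arbitrary initialization in phase retrieval, with a fresh sample at each step. Tinaz, Xie and Soltanolkotabi \cite{TXS} fit a linear target with two ReLUs by full gradient descent, using a small random initialization and $n\ge Cd$ reused samples. Kova\v{c}evi\'c et al.\ \cite{KJWSM} show that reusing data can lower the sample complexity of single-index learning. We know of no earlier guarantee for \eqref{loss} that covers every initial point, at any sample size.

Several of our tools are borrowed. Monotonicity of the distance to $\ws$ is used in \cite{YS,FCG}, and the mini-batch second moment identity in \cite{MBB,KSA}. The stopping argument for Theorem \ref{thm:qsgd}(ii) follows \cite{TV1,KSA}. Lemma \ref{lem:spread} is a robust form of Cover's theorem \cite{Cover}. We prove it with Gordon's inequality \cite{Gordon}, which was applied to ReLU layers in \cite{MBBDN}. Locating approximate critical points by a first moment count is in the spirit of \cite{HS}. The monotone quotient in Section \ref{sec:exit} adapts the log-convexity method for evolution equations \cite{AN}.

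\section{Proofs}

By scaling we assume $\|\ws\|=1$. Constants $c,C$ depend only on $\alpha$ and $B$ and may change from line to line. ``With high probability'' means with probability at least $1-Cne^{-cd}$ over the data, so we may assume that $d$ is large. Write $z_i=\ip{\x_i}{\ws}$ and
\[
Z(\w)=\|\w-\ws\|^2,\quad \G(\w)=\frac1n\sum_ir_i(\w)\x_i,\quad R(\w)=\frac1n\sum_ir_i(\w)^2,\quad F(\w)=\frac1{2n}\sum_i\sigma(\ip{\w}{\x_i})^2 .
\]
An index $i$ is \emph{active} at $\w$ if $\ip{\w}{\x_i}\ge0$.

For $n\ge3d$ and each fixed $\delta\in(0,1/2)$, the following standard facts hold with high probability; see \cite{Ver}.
\begin{itemize}
\item[(F1)] $\|\frac1n\sum_i\x_i\x_i^T\|\le3$, and $d/2\le\|\x_i\|^2\le2d$ for all $i$.
\item[(F2)] The sum $\frac1n\sum_{i\in S}z_i^2$ is at most $C\delta\log(1/\delta)$ if $|S|\le\delta n$, and at least $c\delta^3$ if $|S|\ge\delta n$, with absolute $c,C$.
\item[(F3)] If $n\le Ad$, then $\|\sum_{i\in S}b_i\x_i\|^2\ge\frac d4\sum_{i\in S}b_i^2$ for all $|S|\le\delta_An$ and all real $b_i$, where $\delta_A>0$ depends only on $A$.
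\item[(F4)] If $n\ge A(\delta)d$ for a suitable $A(\delta)$, then $\|\nabla F(\w)-\w/2\|\le\delta\|\w\|$ for all $\w$, and $\max_iz_i^2\le\delta d$.
\end{itemize}
Here (F3) is the restricted isometry property. The first part of (F4) follows from Bernstein's inequality for $\frac1n\sum_i\sigma(\ip{\bu}{\x_i})\ip{\bv}{\x_i}$ on a net of pairs of unit vectors, because $\nabla F$ is $3$-Lipschitz under (F1).

\subsection{Convergence analysis for SGD (Proof of Theorem \ref{thm:sgd})}

Let $\g$ be the mini-batch gradient at $\w$, and let $\w^+=\w-\eta\g$. By (F1),
\begin{align}\label{second}
\|\G\|^2\le3R,\qquad \frac{d}{2m}R\le\E\|\g\|^2=\Big(1-\frac1m\Big)\|\G\|^2+\frac1{mn}\sum_ir_i^2\|\x_i\|^2\le\Big(3+\frac{2d}m\Big)R .
\end{align}
These bounds hold for arbitrary coefficients $r_i$. We will have $\kappa\le1/12$, so $\eta(3+2d/m)\le5\kappa\le1$. Checking the signs of $\ip{\w}{\x_i}$ and $z_i$ gives $r_i(\w)\ip{\x_i}{\w-\ws}\ge r_i(\w)^2$. Hence
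\begin{align}\label{descent}
\ip{\G(\w)}{\w-\ws}\ge R(\w),\qquad \E Z(\w^+)\le Z(\w)-\eta R(\w)\qquad\text{for all }\w .
\end{align}
It remains to bound $R$ from below along the trajectory. The following two lemmas are proved in Section \ref{sec:gordon}.

\begin{lemma}\label{lem:land}
If $n\ge\alpha d$ with $\alpha>\alpha_*$, then with high probability $R(\w)\ge c\min(\|\w\|^2,Z(\w))$ for all $\w$. The constants depend only on $\alpha$.
\end{lemma}

\begin{lemma}\label{lem:spread}
If $n\ge\alpha d$ with $\alpha>4$, there are $\delta_0,\chi_0\in(0,1)$, depending only on $\alpha$, such that the following holds with high probability. For every unit vector $\bu$ with $\ip{\bu}{\ws}\ge-\chi_0$, at least $\delta_0n$ indices satisfy $z_i\ge\delta_0$ and $\ip{\bu}{\x_i}\ge\delta_0$. The same is true with $(\ws,z_i)$ replaced by $(-\ws,-z_i)$.
\end{lemma}

Define $a(\w)=-\ip{\w}{\ws}$ and $\chi(\w)=\sigma(a(\w))/\|\w\|$, with $\chi(\bm0)=0$. If $\chi(\w)\le\chi_0$, then Lemma \ref{lem:spread} and the triangle inequality give $\sqrt{R(\w)}\ge\delta_0^{3/2}/2-\sqrt3\|\w\|$. Using this for small $\|\w\|$ and Lemma \ref{lem:land} otherwise, we get
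\begin{align}\label{good}
R(\w)\ge cZ(\w)\qquad\text{whenever }\chi(\w)\le\chi_0 .
\end{align}
Progress can therefore stall only near the origin, inside a cone around $-\ws$. The main step, proved in Section \ref{sec:exit}, is that SGD leaves this cone in a time that does not depend on the distance to the origin.

\begin{lemma}\label{lem:escape}
For suitable $A$ and $\kappa_1$ there are constants $\rho_0\le1/2$, $p_0>0$ and $T_0$ such that, with high probability, every $\w_0$ with $\|\w_0\|\le\rho_0$ satisfies
\[
\Prb\big(\chi(\w_t)\le\chi_0/2\text{ for some }t\le T_0/\eta\big)\ge p_0 .
\]
\end{lemma}

\emph{The iterates do not return at once.} Write $\g=\bm f-\bm h$, where $\bm f$ and $\bm h$ are the mini-batch averages of $\sigma(\ip{\w}{\x_i})\x_i$ and $\sigma'(\ip{\w}{\x_i})y_i\x_i$. For every mini-batch, $\ip{\bm h}{\ws}\ge0$ and $\ip{\bm h}{\w}\ge0$. For $\w\ne\bm0$ put $\xi_1=\eta\ip{\bm f}{\ws}/\|\w\|$ and $\xi_2=\eta\ip{\bm f}{\w}/\|\w\|^2\ge0$. Then
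\[
a(\w^+)\le(\chi(\w)+\xi_1)\|\w\|,\qquad \|\w^+\|\ge(1-\xi_2)\|\w\| .
\]
Since $\chi\le1$, it follows that $\chi(\w^+)^2\le(\chi(\w)+\xi_1)^2+2\xi_2$. By (F1) and \eqref{second}, each of $|\E\xi_1|$, $\E\xi_1^2$ and $\E\xi_2$ is at most $3\eta$. Thus
\[
\E\chi(\w^+)^2\le\chi(\w)^2+15\eta .
\]
This also holds at $\w=\bm0$, where $\chi(\w^+)=0$. By Markov's inequality, if $0\le j\le\chi_0^2/(60\eta)$, then $j$ steps after a visit to $\{\chi\le\chi_0/2\}$ we have $\chi\le\chi_0$ with probability at least $1/2$. Let $\bar t=\lceil(T_0+1)/\eta\rceil$. Lemma \ref{lem:escape} and the strong Markov property give
\begin{align}\label{occupation}
\eta\sum_{t<\bar t}\Prb(\chi(\w_t)\le\chi_0)\ge p_0\chi_0^2/120\qquad\text{if }\|\w_0\|\le\rho_0 .
\end{align}

\emph{Contraction over $\bar t$ steps.} Let $\Delta=\eta\sum_{t<\bar t}\E R(\w_t)$. Split $\w_t-\w_0$ into its drift and martingale parts. By \eqref{second},
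\begin{align}\label{move}
\E\|\w_t-\w_0\|^2\le(6\eta\bar t+2)\Delta\le C\Delta\qquad(t\le\bar t).
\end{align}
We claim that $\Delta\ge cZ(\w_0)$ for every $\w_0\neq\ws$.

Suppose first that $\|\w_0\|\le\rho_0$. By \eqref{good}, $R(\w_t)\ge c$ whenever $\chi(\w_t)\le\chi_0$ and $\|\w_t-\w_0\|\le1/4$. Then \eqref{occupation}, \eqref{move} and Markov's inequality give $\Delta\ge c-C\Delta$. This proves the claim, as $Z(\w_0)\le9/4$.

If $\|\w_0\|>\rho_0$, let $\mu^2=\min(\|\w_0\|^2,Z(\w_0))\ge cZ(\w_0)$. By Lemma \ref{lem:land}, $R(\w_t)\ge c\mu^2$ whenever $\|\w_t-\w_0\|\le\mu/2$. Now \eqref{move} gives $\Delta\ge c\mu^2-C\Delta$, which again proves the claim.

By \eqref{descent} we conclude that $\E Z(\w_{\bar t})\le(1-\gamma)Z(\w_0)$ for all $\w_0$, with a constant $\gamma\in(0,1/2]$. Since $Z(\w_t)$ is a supermartingale,
\[
\E Z(\w_t)\le(1-\gamma)^{\lfloor t/\bar t\rfloor}Z(\w_0)\le2(1-\gamma/\bar t)^tZ(\w_0),
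\]
which is \eqref{main}. The other assertions follow from the maximal inequality for nonnegative supermartingales. \qed

\subsubsection{Leaving the cone (Proof of Lemma \ref{lem:escape})}\label{sec:exit}

Near the origin, one sample with a positive label can produce a step much longer than $\|\w\|$. We will compare SGD with a process in which such labels are set to zero. For $J\subset\{i:y_i>0\}$ let $\tilde y_i=y_i1_{i\notin J}$, and define $\tilde r_i,\Gt,\widetilde R$ using these labels. Put
\[
H(\w)=\frac1n\sum_i\tilde y_i\sigma(\ip{\w}{\x_i}),\qquad Y(\w)=\frac1n\sum_i\sigma'(\ip{\w}{\x_i})^2\tilde y_i^2 .
\]
The function $H$ is convex, and $\nabla F-\Gt$ is a subgradient of it. By homogeneity and (F1),
\begin{align}\label{identities}
\ip{\Gt}{\w}=2F-H\le3\|\w\|^2,\qquad 0\le H\le\|\w\|^2+Y,\qquad \widetilde R\le6(\|\w\|^2+Y).
\end{align}
When $n/d$ is bounded, the gradient in the cone is never close to a multiple of $\w$. The precise statement is proved in Section \ref{sec:eigen}.

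\begin{lemma}\label{lem:nondeg}
Let $\alpha d\le n\le Ad$ with $\alpha>4$. There are $c_1,\delta_1,\rho_1\in(0,1)$, depending only on $\alpha$ and $A$, such that with high probability
\[
\|\Gt(\w)-\lambda\w\|^2\ge c_1\big(\|\w\|^2+Y(\w)\big)
\]
for all $J$, all $\lambda\in[0,3]$, and all $\w$ with $\|\w\|\le\rho_1$ and $\chi(\w)\ge\chi_0/2$ at which at most $\delta_1n$ indices of $J$ are active.
\end{lemma}

We fix constants in the following order:
\[
M=4/\chi_0,\qquad c_2=\delta_0^3/(48B),\qquad \delta_2=c_2\chi_0^2/28,\qquad A=\max(\alpha,B,A(\delta_2)),\qquad \kappa_1=c_1/90 .
\]
Let $\rho=\|\w_0\|\le\rho_1/M$ and
\[
\mathcal U=\{\w:\|\w\|\le M\rho,\ \chi(\w)>\chi_0/2\}.
\]
We may assume $\w_0\in\mathcal U$. For a constant $T$ chosen below, let $t_*=\lceil T/\eta\rceil$, and let $\bar p$ be the probability that SGD has left $\mathcal U$ by time $t_*+1$.

It suffices to show that $\bar p\ge2p_0$ for a constant $p_0>0$. Indeed, $a(\w_{t+1})-a(\w_t)$ is $\eta$ times the mini-batch average of $r_iz_i$, and $r_i(\w)z_i\le\ip{\w}{\x_i}^2/4$. Sum these nonnegative upper bounds up to the exit time or time $t_*+1$, whichever is earlier. The sum has expectation at most $(T+1)M^2\rho^2$. For $\rho\le\rho_0$ with $\rho_0$ small, it exceeds $\rho$ with probability at most $p_0$. So with probability at least $p_0$, SGD exits at a point with $a\le2\rho$. Any such point outside $\mathcal U$ has $\chi\le\chi_0/2$, and the lemma follows with $T_0=T+1$.

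To bound $\bar p$, divide the iterates and labels by $\rho$. This preserves the updates, and now $\|\w_0\|=1$. We write $o(1)$ for a quantity that tends to zero with $\bar p$ when $T$ is fixed, uniformly in $d,n,m,\w_0$. We show that for a suitable $T$, a sufficiently small $\bar p$ leads to a contradiction.

\medskip\noindent\emph{Step 1: removing long steps.}
Take $J=\{i:(\eta/m)\sqrt d\,y_i>400M\}$. For $\w\in\mathcal U$, let $p(\w)$ be the probability that one SGD step from $\w$ leaves $\mathcal U$. Montgomery-Smith's inequality \cite{MS}, in the form of \cite[Theorem 1.1.5]{dlPG}, states that partial sums of i.i.d.\ random vectors satisfy
\[
\Prb\Big(\max_{j\le m}\|\bm S_j\|>x\Big)\le9\,\Prb(\|\bm S_m\|>x/30).
\]
An active index in $J$ contributes to $\eta\g$ a summand of norm at least $400M/(2\sqrt2)-2\kappa M>120M$. Some partial sum then has norm greater than $60M$. A step longer than $2M$ leaves $\mathcal U$, so
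\begin{align}\label{couple}
\Prb(\text{the mini-batch contains an active index of }J)\le9p(\w).
\end{align}

Let $\bxi$ be $\eta$ times the mini-batch gradient with labels $\tilde y_i$, and let $v(\w)=\E\|\bxi\|^2$. Outside the event in \eqref{couple}, $\bxi=\eta\g$. By \eqref{second} and the choice of $J$, on $\mathcal U$ we have
\begin{align}\label{vbounds}
\frac{\kappa\eta}6\|\Gt\|^2\le v\le5\kappa\eta\widetilde R,\qquad \frac\eta m\sqrt d\,\max_i|\tilde r_i|\le401M .
\end{align}
Thus $\bxi$ is a sum of i.i.d.\ vectors of norm at most $401\sqrt2M$, whose second moments add up to at most $v$. Centering and expanding the fourth power gives
\begin{align}\label{fourth}
\E\|\bxi\|^4\le C_0v(v+M^2)
\end{align}
with an absolute $C_0\ge1$.

Call $\w$ \emph{calm} if $\w\in\mathcal U$ and $p(\w)\le p_c:=\min(\delta_1/9,1/(100C_0))$. At a calm point, $\Prb(\|\bxi\|>2M)\le10p_c$. If $v>8M^2$, the Paley--Zygmund inequality and \eqref{fourth} would make this probability at least $1/(8C_0)$. Hence $v\le8M^2$ at calm points. By \eqref{couple}, at most $\delta_1n$ indices of $J$ are active there, so Lemma \ref{lem:nondeg} applies when $n\le Ad$.

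Run the process $\tilde\w_{t+1}=\tilde\w_t-\bxi_t$ from $\w_0$, with the same mini-batches as SGD. Let $\tau$ be the first time it is not calm, and let $\Omega=\{\tau>t_*\}$. Then $\Omega$ holds if SGD is calm through time $t_*$ and draws no active index of $J$. Since $\sum_{t\le t_*}\E[p(\w_t);\,\w_0,\dots,\w_t\in\mathcal U]=\bar p$, we obtain
\begin{align}\label{omega}
\Prb(\Omega^c)\le\bar p+\bar p/p_c+9\bar p=o(1).
\end{align}

\medskip\noindent\emph{Step 2: an energy bound.}
Let $b=288C_0M^2$ and $\varphi(\w)=\min(\|\w\|^2,b)$. If $\w$ is calm and $\|\w-\bxi\|^2>b$, then $\|\bxi\|\ge\sqrt b/2\ge\|\w\|$. Therefore $\varphi(\w-\bxi)\ge\|\w-\bxi\|^2-16\|\bxi\|^4/b$. By \eqref{identities} and \eqref{fourth},
\[
\E\varphi(\w-\bxi)-\varphi(\w)\ge v(\w)/2-6\eta M^2 .
\]
Summing and using $0\le\varphi\le b$ yields
\begin{align}\label{energy}
\E\sum_{t<\tau\wedge t_*}v(\tilde\w_t)\le C_1(T+1),
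\end{align}
where $C_1$ does not depend on $T$.

\medskip\noindent\emph{Step 3: averaged recursions.}
For a function $\phi$ write $[\phi]_t=\E[\phi(\tilde\w_t)1_\Omega]$. Set $N_t=[\|\w\|^2]_t$ and $\Lambda_t=[F-H]_t$. We claim that, for $t<t_*$,
\begin{align}
N_{t+1}&=N_t-2\eta[\ip{\Gt}{\w}]_t+[v]_t+e_t,\label{recN}\\
\Lambda_{t+1}&\le\Lambda_t-\eta[\|\Gt\|^2]_t+\tfrac32[v]_t+e_t',\label{recL}
\end{align}
where $\sum_{t<t_*}(|e_t|+|e_t'|)=o(1)$.

Since $\nabla F$ is $3$-Lipschitz and $H$ is convex,
\[
(F-H)(\w-\bxi)\le(F-H)(\w)-\ip{\Gt}{\bxi}+\tfrac32\|\bxi\|^2 .
\]
So $e_t$ and $e'_t$ are fixed linear combinations of terms $\E[\mu_t1_\Omega]$, where $\mu_t$ is one of the martingale differences
\[
\ip{\tilde\w_t}{\bxi_t-\eta\Gt},\qquad \|\bxi_t\|^2-v,\qquad \ip{\Gt}{\bxi_t-\eta\Gt}.
\]
At a calm point each has conditional variance at most $Cv$. This is immediate for the first, and follows from \eqref{fourth} for the second. The variance of the third is at most $v\|\Gt\|^2\le8M^2\|\Gt\|^2$. By (F1) and \eqref{vbounds}, it is also at most $3(\eta^2/m)\max_i\tilde r_i^2\|\Gt\|^2\le C(m/d)\|\Gt\|^2$. Finally, $\min(1,m/d)\|\Gt\|^2\le6v/\kappa^2$.

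For any deterministic signs, $\mathcal M=\sum_{t<t_*}\pm\mu_t1_{t<\tau}$ has mean zero, and $\E\mathcal M^2\le C(T+1)$ by \eqref{energy}. Hence $|\E\mathcal M1_\Omega|=|\E\mathcal M1_{\Omega^c}|=o(1)$ by Cauchy--Schwarz and \eqref{omega}. Choosing the signs to be those of $\E[\mu_t1_\Omega]$ proves the claim.

We have $N_0=1-o(1)$ and $N_{t+1}\ge(1-6\eta)N_t-|e_t|$. Thus, for small $\bar p$,
\begin{align}\label{Nlower}
N_t\ge\tfrac12e^{-12\eta t}\qquad(t\le t_*).
\end{align}

\medskip\noindent\emph{Step 4: the case $n\le Ad$.}
Let $W_t=[\|\w\|^2+Y]_t$. By \eqref{identities}, \eqref{vbounds} and $\kappa=c_1/90$, we have $\frac32[v]_t\le c_1\eta W_t/2$. Consider the quotient
\[
\lambda_t=2\Lambda_t/N_t\le3 .
\]
The first identity in \eqref{identities} gives $[\ip{\Gt}{\w}]_t-\lambda_tN_t=[H]_t$. If $\lambda_t\ge0$, Lemma \ref{lem:nondeg} therefore yields
\[
[\|\Gt\|^2]_t-\lambda_t[\ip{\Gt}{\w}]_t=[\|\Gt-\lambda_t\w\|^2]_t+\lambda_t[H]_t\ge c_1W_t .
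\]
Subtracting $\lambda_t/2$ times \eqref{recN} from \eqref{recL}, we get
\[
\tfrac12(\lambda_{t+1}-\lambda_t)N_{t+1}\le-\tfrac12c_1\eta W_t+2(|e_t|+|e_t'|).
\]
For small $\bar p$, \eqref{recN} and \eqref{Nlower} give $N_{t+1}\le N_t+2\eta[H]_t+[v]_t+|e_t|\le2W_t$. So while $\lambda_t\ge0$, it decreases by at least $c_1\eta/2$ per step, up to errors whose sum is $o(1)$. Take $T>8/c_1+3$. Then $\Lambda_{t_1}<0$ for some $t_1\le\lceil8/(c_1\eta)\rceil$.

Next, Lemma \ref{lem:nondeg} with $\lambda=0$ and \eqref{recL} give, for all $t<t_*$,
\begin{align}\label{growth}
-\Lambda_{t+1}\ge-\Lambda_t+\tfrac12c_1\eta W_t-|e'_t|,\qquad W_t\ge\max(N_t,-\Lambda_t).
\end{align}
Let $t_2=t_1+\lceil1/\eta\rceil$, so that $\eta t_2\le8/c_1+2$. By \eqref{Nlower} and \eqref{growth}, $-\Lambda_{t_2}\ge c_3-o(1)$ with $c_3>0$ independent of $T$. Applying \eqref{growth} again,
\[
W_t\ge-\Lambda_t\ge(c_3-o(1))(1+c_1\eta/2)^{t-t_2}\qquad(t_2\le t\le t_*).
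\]
This bounds $\eta\sum_{t<t_*}W_t$ from below by a quantity exponential in $T$. But Lemma \ref{lem:nondeg}, \eqref{vbounds} and \eqref{energy} give
\[
\frac{c_1\kappa}6\,\eta\sum_{t<t_*}W_t\le\sum_{t<t_*}[v]_t\le C_1(T+1).
\]
Choosing first $T$ large and then $\bar p$ small gives a contradiction.

\medskip\noindent\emph{Step 5: the case $n>Ad$.}
Here $m\le Bd$ by (II), so $1/(12B)\le\eta d/m\le1/12$. We show that the mini-batch noise makes $\|\w\|^2$ decay more slowly than $a(\w)^2$.

Let $\w\in\mathcal U$. Lemma \ref{lem:spread} for $-\ws$ gives $\widetilde R\ge\delta_0^3\|\w\|^2$. By (F4) and $H\ge0$, we have $\ip{\w-\eta\Gt}{\w}\ge(1-\eta/2-\delta_2\eta)\|\w\|^2$. For $d\ge12$, \eqref{second} then gives
\[
\E\|\w-\bxi\|^2\ge\|\w-\eta\Gt\|^2+\frac{\eta^2}m\Big(\frac d2-3\Big)\widetilde R\ge\theta_2\|\w\|^2,\qquad \theta_2:=(1-\eta/2)^2+(c_2-2\delta_2)\eta .
\]
By \eqref{recN}, $N_{t_*}\ge\theta_2^{t_*}/2$ for small $\bar p$.

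On the other hand, $a(\w-\bxi)\le\bar a:=a(\w)+\eta\ip{\bm f}{\ws}$. By (F4), the mean of $\bar a$ is within $\delta_2\eta\|\w\|$ of $(1-\eta/2)a(\w)$, and its variance is at most $3\delta_2(\eta^2d/m)\|\w\|^2$. Since $\|\w\|\le2a(\w)/\chi_0$,
\[
\E\bar a^2\le(1-\eta/2)^2a(\w)^2+3\delta_2\eta\|\w\|^2\le\theta_1a(\w)^2,\qquad\theta_1:=(1-\eta/2)^2+12\delta_2\eta/\chi_0^2 .
\]
Because $a>0$ on $\mathcal U$, induction gives $\E[a(\tilde\w_t)^2;\,\tau>t]\le\theta_1^t$. Hence $N_{t_*}\le4\theta_1^{t_*}/\chi_0^2$.

The choice of $\delta_2$ ensures $\theta_1\le1$ and $\theta_2\ge\theta_1+c_2\eta/2$. The two bounds on $N_{t_*}$ force $(1+c_2\eta/2)^{t_*}\le8/\chi_0^2$, which is false for a large constant $T$.

In both cases $\bar p$ is bounded below by a positive constant, as required. \qed

\subsubsection{No approximate eigenvectors (Proof of Lemma \ref{lem:nondeg})}\label{sec:eigen}

Let $E_S=\operatorname{span}\{\x_i:i\in S\}$ and $\lambda_*=\delta_0^3/4$. We first prove a statement that does not involve the labels.

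\begin{lemma}\label{lem:eigen}
Let $\alpha d\le n\le Ad$ with $\alpha>4$. There are $\delta,\varepsilon>0$, depending only on $\alpha$ and $A$, such that with high probability $\dist(\nabla F(\bu)-\lambda\bu,E_S)>\varepsilon$ for all unit vectors $\bu$ with $|\ip{\bu}{\ws}|\ge\chi_0/2$, all $\lambda\in[\lambda_*,3]$ and all $|S|\le\delta n$.
\end{lemma}

\begin{proof}
There are $2^n$ activation patterns, but we will see that each is consistent with an approximate eigenvector with probability only about $2^{-n}$. The few candidates that remain are nearly orthogonal to $\ws$.

By rotation invariance we may take $\ws$ uniform on the sphere and independent of the features. We choose small constants $\zeta$, $\delta\le\delta_0/2$ and $\vartheta\le\lambda_*/4$, in this order, and set $\varepsilon=\zeta\vartheta/4$. Fix a grid of mesh $\varepsilon$ in $[\lambda_*,3]$. For an index set $I$, let $\bm X_I$ have rows $\x_i^T$, $i\in I$, and put $\bm\Sigma_I=\bm X_I^T\bm X_I/n$. Let $\bm\Pi=\bm\Pi_{I,\lambda}$ be the spectral projector of $\bm\Sigma_I$ for $[\lambda-\vartheta,\lambda+\vartheta]$.

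\emph{Spectral windows have low rank.} Let $\psi:[0,\infty)\to[0,1]$ be $(C/\vartheta)$-Lipschitz, equal to $1$ where $|x^2-\lambda|\le\vartheta$ and to $0$ where $|x^2-\lambda|\ge2\vartheta$. The rank of $\bm\Pi$ is at most the sum of $\psi$ over the singular values of $\bm X_I/\sqrt n$. The Marchenko--Pastur densities that arise for $|I|\le n$ and $4\le n/d\le A$ are uniformly bounded on $[\lambda_*/2,\infty)$. So for small $\vartheta$ and large $d$, this sum has mean at most $\delta n/2$. The bound is uniform in $|I|/n$ and $n/d$ by compactness.

By the Hoffman--Wielandt inequality, the sum is a $(C/\vartheta)$-Lipschitz function of $\bm X_I$ in the Frobenius norm. By Gaussian concentration it exceeds $\delta n$ with probability at most $e^{-cn^2}$. A union bound shows that, with high probability, $\operatorname{rank}\bm\Pi\le\delta n$ for all $I$ and all grid points $\lambda$.

\emph{Reduction to a net.} For disjoint $I,S$ with $|S|\le\delta n$ and a grid point $\lambda$, define
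\[
\mathcal V=\operatorname{range}(\bm\Pi)+(\bm\Sigma_I-\lambda\bm I_d)^{-1}(\bm I_d-\bm\Pi)E_S,
\]
where the inverse is taken on the range of $\bm I_d-\bm\Pi$. If $\dim\mathcal V\le2\delta n$, choose a $\zeta/2$-net of its unit ball with at most $(6/\zeta)^{2\delta n}$ points. Otherwise let the net be empty. The net depends only on $\lambda$, $\bm\Sigma_I$ and $\bm X_S$.

Suppose that the rank bounds, (F1) and Lemma \ref{lem:spread} hold, and that $(\bu,\lambda,S)$ violates the conclusion. Let $I=\{i\notin S:\ip{\bu}{\x_i}>0\}$ and $I'=(I\cup S)^c$. Then $\nabla F(\bu)-\bm\Sigma_I\bu\in E_S$. After moving $\lambda$ to the grid, $\dist((\bm\Sigma_I-\lambda\bm I_d)\bu,E_S)\le2\varepsilon$. Hence $\dist(\bu,\mathcal V)\le2\varepsilon/\vartheta=\zeta/2$, and some net point $\bar\bu$ satisfies $\|\bu-\bar\bu\|\le\zeta$.

One of the two versions of Lemma \ref{lem:spread} applies to $\bu$, and one applies to $-\bu$. So $\|\bm X_I\bu\|^2$ and $\|\bm X_{I'}\bu\|^2$ are at least $\delta_0^3n/2$. For small $\zeta$, it follows from (F1) that
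\begin{align}\label{netevent}
|\ip{\bar\bu}{\ws}|\ge\chi_0/4,\qquad \|\sigma(-\bm X_I\bar\bu)\|<\zeta'\|\bm X_I\bar\bu\|,\qquad \|\sigma(\bm X_{I'}\bar\bu)\|<\zeta'\|\bm X_{I'}\bar\bu\|,
\end{align}
where $\zeta'=5\zeta\delta_0^{-3/2}<1$ and $\sigma$ acts entrywise.

\emph{Counting.} For a standard Gaussian $\g\in\R^k$, the norm and direction are independent, and $\Prb(\|\g\|^2\le2k)\ge1/2$. A Chernoff bound gives
\[
\Prb(\|\sigma(\g)\|<\zeta'\|\g\|)\le2\,\Prb(\|\sigma(\g)\|^2\le2\zeta'^2k)\le2e^{\zeta'k}\big(\E e^{-\sigma(g_1)^2/(2\zeta')}\big)^k\le2^{1-k}e^{2\sqrt{\zeta'}k}.
\]
Fix $I,S,\lambda$ and condition on $\bm\Sigma_I$ and $\bm X_S$. For each net point, the vectors $\bm X_I\bar\bu$, $\bm X_{I'}\bar\bu$ and $\ws$ are conditionally independent and rotationally invariant. For the first vector, this holds because an orthogonal transformation of $\bm X_I$ on the left preserves both its law and $\bm\Sigma_I$. Thus \eqref{netevent} has conditional probability at most
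\[
8\cdot2^{-(n-|S|)}\,e^{2\sqrt{\zeta'}n}\,e^{-\chi_0^2d/32}.
\]
Given $S$, there are $2^{n-|S|}$ choices of $I$. Summing over $I$, $S$, the grid and the net gives at most
\[
\frac C\varepsilon\exp\Big(n\big(2\sqrt{\zeta'}+\delta\log(e/\delta)+2\delta\log(6/\zeta)\big)-\chi_0^2d/32\Big).
\]
Since $n\le Ad$, this is at most $Ce^{-cd}$ once $\zeta$ and then $\delta$ are small.
\end{proof}

We now prove Lemma \ref{lem:nondeg}. Choose $\delta_1$ so that $2\delta_1\le\min(\delta,\delta_A)$, and so that (F2) gives $\frac3n\sum_{i\in S}z_i^2\le\delta_0^6/4$ whenever $|S|\le2\delta_1n$. Let $S$ be the set of active indices with $y_i>0$. Then
\[
\bm b:=\nabla F(\w)-\Gt(\w)=\frac1n\sum_{i\in S\setminus J}\sigma'(\ip{\w}{\x_i})y_i\x_i\in E_S .
\]

If $|S\setminus J|>\delta_1n$, then $\ip{\bm b}{\ws}\ge c$ by (F2). Hence $\|\Gt-\lambda\w\|\ge c-6\rho_1\ge c/2$ for small $\rho_1$. This suffices because $\|\w\|^2+Y\le4$.

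Otherwise $|S|\le2\delta_1n$. Lemma \ref{lem:spread} for $-\ws$ and Cauchy--Schwarz give
\[
-\ip{\Gt}{\ws}\ge\frac1n\sum_{z_i<0}\sigma(\ip{\w}{\x_i})|z_i|-\frac1n\sum_{i\in S}\sigma(\ip{\w}{\x_i})z_i\ge\frac{\delta_0^3}2\|\w\| .
\]
So $\|\Gt-\lambda\w\|\ge\lambda_*\|\w\|$ for $\lambda\le\lambda_*$. For $\lambda\ge\lambda_*$, Lemma \ref{lem:eigen} gives $\|\Gt-\lambda\w\|\ge\varepsilon\|\w\|$. Finally, by (F3),
\[
\sqrt{Y/(4A)}\le\|\bm b\|\le\|\Gt-\lambda\w\|+6\|\w\|\le C\|\Gt-\lambda\w\| .
\]
These bounds together prove the lemma. \qed

\subsubsection{Proofs of Lemmas \ref{lem:land} and \ref{lem:spread}}\label{sec:gordon}

We use Gordon's inequality \cite{Gordon} in the following form. Let $\bm\Gamma\in\R^{k\times(d-1)}$, $\g\in\R^k$ and $\bm h\in\R^{d-1}$ have independent standard Gaussian entries. For any nonempty $\mathcal T\subset\R^k$ and any $x$,
\begin{align}\label{gordon}
\Prb\Big(\inf_{\|\bv\|=1}\dist(\bm\Gamma\bv,\mathcal T)<x\Big)\le2\,\Prb\big(\dist(\g,\mathcal T)\le x+\|\bm h\|\big).
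\end{align}
This is the min-max comparison between $\ip{\bu}{\bm\Gamma\bv-\bm s}+\gamma$ and $\ip{\bu}{\g-\bm s}+\ip{\bm h}{\bv}$, minimized over unit $\bv$ and $\bm s\in\mathcal T$ and maximized over unit $\bu$. The factor $2$ comes from conditioning the independent standard Gaussian $\gamma$ to be negative. In both applications, the rows of $\bm\Gamma$ are the components of the $\x_i$ orthogonal to $\ws$, and we apply \eqref{gordon} conditionally on the $z_i$.

\begin{proof}[Proof of Lemma \ref{lem:land}]
Let $e(x,z)=\min(\sigma(x),|x-z|)$, the distance from $x$ to $(-\infty,0]\cup\{z\}$. Let $\mathcal E(\w)^2=\frac1n\sum_ie(\ip{\w}{\x_i},z_i)^2$. Then $R\ge\mathcal E^2$, and $\mathcal E$ is $\sqrt3$-Lipschitz by (F1). Write $\w=p\ws+q\bv$ with $q\ge0$ and a unit vector $\bv\perp\ws$. With $\mu=\min(|p|,|1-p|)$, we have $\min(\|\w\|^2,Z(\w))=\mu^2+q^2$.

With high probability both sums $\frac1n\sum_i\sigma(\pm z_i)^2$ are at least $1/4$, and then $\mathcal E(p\ws)\ge\mu/2$. If $\mu\ge7q$, this gives $\mathcal E(\w)\ge\mu/2-\sqrt3q\ge\mu/4$, which suffices.

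It remains to show that $\mathcal E(\w)\ge cq$ when $\mu<7q$. Put $\beta=p/q$ and $\beta'=(1-p)/q$. These satisfy $\beta+\beta'>0$ and $\min(|\beta|,|\beta'|)<7$. Let $\mathcal T$ be the union, over all such pairs, of the sets $\prod_i\big((-\infty,-\beta z_i]\cup\{\beta'z_i\}\big)$. Then $\sqrt n\,\mathcal E(\w)\ge q\dist(\bm\Gamma\bv,\mathcal T)$, and
\[
\dist(\g,\mathcal T)^2=\inf_{\beta,\beta'}\sum_i\psi_{\beta,\beta'}(g_i,z_i)^2,\qquad \psi_{\beta,\beta'}(g,z):=\min\big(\sigma(g+\beta z),|g-\beta'z|\big).
\]

We bound $\E\psi_{\beta,\beta'}^2$ for independent standard Gaussians $g,z$. Let $b=(\beta-\beta')/2$. The inequality $|g-\beta'z|<g+\beta z$ holds exactly when $z>0$ and $g+bz>0$. The difference of the two squares is $4(\beta-b)z(g+bz)$. Integration in polar coordinates gives
\[
k(b):=\E\,\sigma(z)\sigma(g+bz)=\frac{1+b(\pi/2+\arctan b)}{2\pi}.
\]
Minimizing over $\beta$ with $b$ fixed, we obtain
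\begin{align*}
\E\psi_{\beta,\beta'}^2=\frac{1+\beta^2}2-4(\beta-b)k(b)&\ge\frac12-8k(b)^2+4bk(b)\\
&=\frac12-\frac2{\pi^2}\Big((1+b\arctan b)^2-\frac{\pi^2b^2}4\Big).
\end{align*}
With $|b|=\tan\theta$, the last bracket equals $1+\tan^2\theta\,(2\theta\cot\theta+\theta^2-\pi^2/4)$. The function $2\theta\cot\theta+\theta^2$ has derivative $2\cot\theta\,(1-\theta\cot\theta)\ge0$ on $(0,\pi/2)$, and it equals $\pi^2/4$ at $\pi/2$. So the bracket is at most $1$, and
\[
\E\psi_{\beta,\beta'}^2\ge\frac12-\frac2{\pi^2}=\frac1{\alpha_*}.
\]

The functions $\psi_{\beta,\beta'}^2$ form a fixed semialgebraic family, hence a VC-subgraph class. They have the integrable envelope $(|g|+7|z|)^2$. Truncate them at a large constant and apply the Vapnik--Chervonenkis inequality. For each fixed $\varepsilon>0$, this gives $\dist(\g,\mathcal T)^2\ge n(1/\alpha_*-\varepsilon)$ with probability $1-Ce^{-cn}$. With the same probability, $\|\bm h\|^2\le n(1/\alpha+\varepsilon)$. As $\alpha>\alpha_*$, \eqref{gordon} shows that $\dist(\bm\Gamma\bv,\mathcal T)\ge c\sqrt n$ for all unit $\bv$, with high probability.
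\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Since $\alpha>4$, there are $b>1$ and $\varepsilon>0$ such that, with high probability, $I=\{i:1/b\le z_i\le b\}$ has size $k\ge(2+\varepsilon)n/\alpha\ge(2+\varepsilon)d$. Let $\mathcal T\subset\R^I$ consist of the vectors with at most $\delta k$ entries exceeding $\delta$. Then $\dist(\g,\mathcal T)^2$ is the sum of the numbers $\sigma(g_i-\delta)^2$ with the largest $\lfloor\delta k\rfloor$ omitted. By concentration and the bound in (F2), it is at least $k(1/2-C\delta\log(1/\delta))$ with high probability.

For small $\delta$, \eqref{gordon} now shows that, with high probability, every unit $\bv\perp\ws$ has more than $\delta k$ indices $i\in I$ with $\ip{\bv}{\x_i}>\delta$. Set $\chi_0=\delta/(4b)$ and write $\bu=p\ws+q\bv$ with $q\ge0$. For these indices, $\ip{\bu}{\x_i}\ge pz_i+q\delta$. This is at least $\min(1/b,\delta)$ if $p\ge0$, and at least $\delta/2-\chi_0b=\delta/4$ if $-\chi_0\le p<0$. The statement for $-\ws$ follows by symmetry.
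\end{proof}

\subsection{Optimality of the rate (Proof of Proposition \ref{prop:lower})}
By \eqref{second} and Cauchy--Schwarz, for every $\w$ and every $\eta$,
\[
\E Z(\w^+)\ge Z-2|\eta|\sqrt{3RZ}+\eta^2\frac d{2m}R\ge\Big(1-\frac{6m}d\Big)Z .
\]
Iterating proves the proposition. \qed

\subsection{Convergence of Quantized SGD (Proof of Theorem \ref{thm:qsgd})}
Let $\G_k$ and $R_k$ be the analogues of $\G$ and $R$ for the data of worker $k$. With probability at least $1-Ke^{-d/2}$, every worker's sample covariance has norm at most $(1+2\sqrt{dK/n})^2\le2+8dK/n$. As in \eqref{second},
\[
\|\G_k\|^2\le(2+8dK/n)R_k,\qquad \E\|\g_{t,k}\|^2\le\|\G_k\|^2+(2dK/m)R_k .
\]
The averaged quantized gradient $\g$ has mean $\G$. Independence of the workers and \eqref{quant} give
\[
\E\|\g\|^2\le\|\G\|^2+\frac1{K^2}\sum_k\Big(\omega\|\G_k\|^2+(1+\omega)\frac{2dK}mR_k\Big)\le L_QR .
\]
Hence \eqref{descent} holds for QSGD.

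It follows that, almost surely, $Z(\w_t)$ converges and $\sum_tR(\w_t)<\infty$. By Lemma \ref{lem:land}, $\min(\|\w_t\|^2,Z(\w_t))\to0$. If the limit of $Z(\w_t)$ is zero then $\w_t\to\ws$, and otherwise $\w_t\to\bm0$. This proves (i).

For (ii), let $\tau$ be the first time that $Z(\w_t)>\nu^2$. The maximal inequality gives $\Prb(\tau<\infty)\le Z(\w_0)/\nu^2\le\delta$. Before time $\tau$ we have $\|\w_t\|\ge1-\nu$ and $Z(\w_t)\le1$, so $R(\w_t)\ge c(1-\nu)^2Z(\w_t)$ by Lemma \ref{lem:land}. Therefore
\[
\E[Z(\w_t);\,\tau>t]\le\big(1-c(1-\nu)^2\eta\big)^tZ(\w_0),
\]
and Markov's inequality completes the proof. \qed

\end{document}
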